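\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Aopt}{A_{\mathrm{opt}}}

\begin{document}

\title{Exact bounds for deviations from the mean in log-concave products that need not be isoperimetric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the optimal bound
\[
D(x)=\sup_{f\ 1\text{-Lipschitz}}\mu\{f-\E f\geq x\},\qquad x>0,
\]
and its two-sided version, for every finite product of spheres, Gaussian spaces and real lines with log-concave densities. The distance on the product is the sum of the distances, and the densities need not be symmetric. Dzindzalieta determined $D(x)$ for spaces in which one set solves the isoperimetric problem at all radii. Our products in general have no such set, and integrating their sharp isoperimetric bounds over the radius is not sharp. The extremal functions turn out to be truncated signed sums. This follows from a comparison theorem that holds for every bounded upper semicontinuous function of the deviation. That theorem also allows one additional factor, which may be any separable probability metric space with a finite first moment.
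\end{abstract}

\section{Introduction}

Throughout, a probability metric space $(V,d,\mu)$ is a separable metric space with a Borel probability measure for which $d(o,\cdot)$ is integrable for some point $o$. We write $\F=\F(V)$ for the class of real $1$-Lipschitz functions on $V$. Deviations of these functions from a median are governed by the isoperimetric problem (see \cite{Led}): given $v$ and $h$, find
\begin{equation}\label{iso}
\inf\{\mu(A^h):\ \mu(A)\geq v\},\qquad A^h=\{u: d(A,u)\leq h\}.
\end{equation}
The space is called \emph{isoperimetric} if for each $v$ a single set $\Aopt$ attains the infimum for all $h$.

For the mean, the quantities of interest are
\[
D(x)=\sup_{f\in\F}\mu\{f-\E f\geq x\},\qquad
\overline D(x)=\sup_{f\in\F}\mu\{|f-\E f|\geq x\}.
\]
Both equal $1$ for $x\leq0$, so we take $x>0$. Dzindzalieta \cite{Dz}, extending a Gaussian result of Bobkov \cite{Bob}, proved that in an isoperimetric space $D(x)$ is attained at a function $-d(\Aopt,\cdot)$. Aubrun, Jenkinson and Szarek \cite{AJS} identified the extremal functions for $\overline D(x)$ on the sphere and deduced subgaussian bounds with optimal constants for the sphere and the Gaussian space.

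These results depend on having one set that is optimal at every radius. In \cite{Dz} this enters through the identity
\begin{equation}\label{layer}
\E\, d(A,\cdot)=\int_0^\infty\bigl(1-\mu(A^h)\bigr)\,dh .
\end{equation}
The hypothesis already fails for independent exponential variables. For them, even a complete solution of \eqref{iso}, inserted into \eqref{layer}, gives a bound that is not sharp (Corollary~\ref{expo}).

\bigskip

In this paper we find $D$ and $\overline D$ for a class of product spaces that includes this example. A product always carries the product measure and the sum of the distances. We call a probability metric space $(U,d,\nu)$ a \emph{log-concave factor} if it is equipped with a function $\xi\in\F(U)$ whose law has a log-concave density, and one of the following holds:
\begin{itemize}
\item[(a)] $U=\R$ and $\xi(u)=u$;
\item[(b)] for all Borel sets $A$, all $t\in\R$ and all $h\geq0$,
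\[
\nu(A)\geq\nu\{\xi\leq t\}>0\quad\Longrightarrow\quad \nu(A^h)\geq\nu\{\xi\leq t+h\}.
\]
\end{itemize}
Spheres and Gaussian spaces satisfy (b), which is the comparison condition of L\'evy type studied in \cite{NS,Nak}. We consider
\begin{equation}\label{prod}
V=W\times U_1\times\dots\times U_n,\qquad n\geq0,
\end{equation}
where the $U_i$ are log-concave factors and $W$ is an arbitrary probability metric space. For $\eps\in\{-1,1\}^n$ put
\[
S_\eps(u)=\eps_1\xi_1(u_1)+\dots+\eps_n\xi_n(u_n).
\]
When $W$ is a point and $n\geq1$, our main result (Theorem~\ref{main}) gives
\[
D(x)=\max_\eps\mu\{S_\eps\geq t_\eps\},\qquad\text{where}\quad \E(t_\eps-S_\eps)_+=x .
\]

\bigskip

We begin with a general comparison theorem, which is restricted neither to tail probabilities nor to the mean. Fix a smooth $\chi:\R\to\R$ with $0<\inf\chi'\leq\sup\chi'<\infty$, and define the centre $m(f)$ by $\E\chi(f-m(f))=0$. The choice $\chi(t)=t$ gives $m(f)=\E f$. Let $\F^*\subset\F(V)$ consist of the functions
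\[
(w,u)\mapsto F(w,S_\eps(u)),
\]
where $F\in\F(W\times\R)$ is nondecreasing in its second argument and the sign vector $\eps$ does not depend on $w$.

\begin{theorem}\label{general}
Let $V$ be as in \eqref{prod} and let $\varphi:\R\to\R$ be bounded and upper semicontinuous. Then
\[
\sup_{f\in\F}\E\varphi(f-m(f))=\max_{f\in\F^*}\E\varphi(f-m(f)).
\]
\end{theorem}

The proof rests on two lemmas. The first takes the place of symmetrization, which is not available for a non-symmetric density. It uses the positive and negative parts of a derivative as test functions in a second variation. This device comes from the theory of phase transitions with a mass constraint, see \cite{CGS,GM}.

\begin{lemma}\label{mono}
Let $(Y,d,\nu)$ be a probability metric space and give $\R$ a log-concave density. Let $c:Y\times Y\to[0,\infty)$, not necessarily symmetric, satisfy $c\leq d$ and the triangle inequality. Let $\K$ be the class of functions on $Y\times\R$ such that
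\[
f(y,s)-f(z,s')\leq c(y,z)+|s-s'|\qquad\text{for all }y,z,s,s'.
\]
If $\varphi$ is bounded and Lipschitz, then $\sup_{f\in\K}\E\varphi(f-m(f))$ does not change when we require that the functions $f(y,\cdot)$ be either all nondecreasing or all nonincreasing.
\end{lemma}

\begin{proof}
\emph{Step 1: approximation.} By uniform approximation we may take $\varphi$ smooth, bounded and Lipschitz. Suppose that two measures on $Y\times\R$ can be coupled at mean distance $\delta$. For $f\in\K$ the two centres of $f$ then differ by at most $\delta\sup\chi'/\inf\chi'$. Hence the two values of $\E\varphi(f-m(f))$ differ by $O(\delta)$, uniformly in $f$.

We may therefore assume that $\nu$ is supported on a finite set $Y_0$, with weights $\pi_y>0$. We may also assume that the density on the line is $\rho=e^{-\psi}$ on a compact interval $[a,b]$, with $\psi$ smooth and $\psi''>0$. Indeed, convolve the given density with a narrow Gaussian, restrict it to a long interval, multiply by $e^{-\delta s^2}$ and normalize.

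It suffices to construct $f$ on $Y_0\times[a,b]$. It can then be continued as a constant in $s$ beyond $a$ and $b$, and extended to $Y$ by $\min_{z\in Y_0}[f(z,s)+c(y,z)]$. Both operations preserve monotonicity in $s$ and the inequalities defining $\K$. We write $f=(f_y)_{y\in Y_0}$ as a vector function of $s$.

\emph{Step 2: penalization.} Fix a smooth convex function $\beta$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $\beta''=1$ on $[1,\infty)$. For $k\geq1$, $p\in\R$ and $r\in\R^{Y_0}$ put
\begin{align*}
\Lambda(p)&=p^2/k+k\beta(p-1)+k\beta(-p-1),\\
G(r)&=k\sum_{y,z}\beta\bigl(r_y-r_z-c(y,z)\bigr)-\sum_y\pi_y\varphi(r_y).
\end{align*}
We minimize
\[
J_k(f)=\int_a^b\Bigl[\sum_y\pi_y\Lambda(f_y')+G(f)\Bigr]\rho\,ds
\]
over $f\in H^1([a,b];\R^{Y_0})$ subject to $\E\chi(f)=0$.

A bound on $J_k(f)$ gives $L^2$ bounds on all $f_y'$ and all $f_y-f_z$, and hence a bound on the oscillation of $f$ over $Y_0\times[a,b]$. Together with the constraint this bounds $f$ in $H^1$, uniformly in $k$. Since $\Lambda$ is convex and $H^1$ embeds compactly in the continuous functions, a minimizer $f$ exists.

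As $\chi'>0$, there is a Lagrange multiplier $\lambda$. Put $H(r)=G(r)-\lambda\sum_y\pi_y\chi(r_y)$ and $p=f'$. With subscripts on $H$ denoting partial derivatives, the Euler--Lagrange equations are
\begin{equation}\label{EL}
\pi_y\bigl(\rho\,\Lambda'(p_y)\bigr)'=\rho\,H_y(f),\qquad \Lambda'(p_y(a))=\Lambda'(p_y(b))=0.
\end{equation}
The map $\Lambda'$ is an odd increasing diffeomorphism of $\R$. Thus $f$ is smooth and $p(a)=p(b)=0$.

\emph{Step 3: the minimizer is monotone.} For Lipschitz vector functions $g,\tilde g$ let
\[
Q(g,\tilde g)=\int_a^b\Bigl[\sum_y\pi_y\Lambda''(p_y)g_y'\tilde g_y'+\sum_{y,z}H_{yz}(f)g_y\tilde g_z\Bigr]\rho\,ds .
\]
If $\E[\chi'(f)g]=0$, then $m(f+\tau g)=O(\tau^2)$. In view of \eqref{EL}, the second derivative of $J_k$ at $\tau=0$ along the admissible curve $f+\tau g-m(f+\tau g)$ equals $Q(g,g)$. Hence
\begin{equation}\label{stable}
\E[\chi'(f)g]=0\quad\Longrightarrow\quad Q(g,g)\geq0 .
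\end{equation}
Divide the differential equation in \eqref{EL} by $\rho$, differentiate, and multiply by $\rho$ again. This gives
\[
-\pi_y\bigl(\rho\,\Lambda''(p_y)p_y'\bigr)'+\rho\sum_zH_{yz}(f)p_z=-\rho\,\pi_y\psi''\Lambda'(p_y).
\]
So for every Lipschitz $g$ vanishing at $a$ and $b$,
\begin{equation}\label{Qp}
Q(p,g)=-\int_a^b\sum_y\pi_y\,\psi''\Lambda'(p_y)\,g_y\,\rho\,ds .
\end{equation}
Write $p=p^+-p^-$ componentwise, and suppose that neither part vanishes identically. By \eqref{Qp}, the numbers $\alpha_+=-Q(p,p^+)$ and $\alpha_-=Q(p,p^-)$ are positive. We have $p_y^+p_y^-=0$ and $(p_y^+)'(p_y^-)'=0$ almost everywhere, and $H_{yz}\leq0$ for $y\neq z$. Hence $\gamma=-Q(p^+,p^-)$ is nonnegative, and $Q(p^\pm,p^\pm)=-\alpha_\pm-\gamma$.

Choose $\kappa>0$ so that $g=p^+-\kappa p^-$ satisfies $\E[\chi'(f)g]=0$. Then
\[
Q(g,g)=-\alpha_+-\kappa^2\alpha_--(1-\kappa)^2\gamma<0,
\]
contrary to \eqref{stable}. Thus the $f_y$ are all nondecreasing or all nonincreasing.

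\emph{Step 4: the limit.} Denote the minimizer by $f^{(k)}$, and let $g\in\K$ have $m(g)=0$. Then
\[
-\E\varphi(f^{(k)})\leq J_k(f^{(k)})\leq J_k(g)\leq 1/k-\E\varphi(g).
\]
By Step 2, a subsequence with a common direction of monotonicity converges to some $f$, weakly in $H^1$ and uniformly. The integral of each $\beta$-term at $f^{(k)}$ is $O(1/k)$. By weak lower semicontinuity, $|f_y'|\leq1$ and $f_y-f_z\leq c(y,z)$. Finally $m(f)=0$ and $\E\varphi(f)\geq\E\varphi(g)$, which proves the lemma.
\end{proof}

Let $T$ be a random variable with a log-concave density. Write $Z\prec T$ if $Z$ has the law of $\theta(T)$ for some nondecreasing $1$-Lipschitz function $\theta$. This is the dispersive order, also known as Gromov's iso-Lipschitz order (see \cite{Nak}). In the interior of the support of $T$, the value $\theta(t)$ is the quantile of $Z$ of order $\PP\{T\leq t\}$. We continue $\theta$ as a constant beyond each finite end of the support and denote the result by $\theta_Z$. Comparing quantiles, we see that for $Z,Z'\prec T$ and a constant $c$,
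\begin{equation}\label{order}
Z\leq Z'+c\quad\Longrightarrow\quad\theta_Z\leq\theta_{Z'}+c .
\end{equation}
In particular, if $Z$ depends on a parameter monotonically or in a $1$-Lipschitz way, then so does $\theta_Z$.

The second lemma is known for additive functions \cite{LT} and for uniform variables on $[0,1]$ \cite{BL,Nak}.

\begin{lemma}\label{sum}
Let $X_1,\dots,X_n$ be independent with log-concave densities. If $g:\R^n\to\R$ is nondecreasing and $1$-Lipschitz in each variable, then $g(X_1,\dots,X_n)\prec X_1+\dots+X_n$.
\end{lemma}

\begin{proof}
The case $n=1$ is trivial. Suppose the case $n=2$ is known, and apply it to the last two variables with the others fixed. By \eqref{order}, this replaces $g$ by a function of the same kind of $X_1,\dots,X_{n-2},X_{n-1}+X_n$, without changing the law. Convolution preserves log-concavity, so induction applies. It remains to treat $n=2$.

By the Arzel\`a--Ascoli theorem, $\prec$ is preserved under weak convergence of both sides. After adding small Gaussian variables we may assume that the densities $\rho_1,\rho_2$ are smooth and positive. After mollifying $g$ and passing to $(1-\delta)g(y,z)+\delta(y+z)$ we may assume that $g$ is smooth, with both partial derivatives in $[\delta,1]$.

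The level set $\{g=c\}$ is the graph of a smooth decreasing bijection $z=\eta(y)$ of $\R$, and on this graph $1/\partial_2g\geq\max(1,|\eta'|)$. The variable $Z=g(X_1,X_2)$ has a positive continuous density, whose value at $c$ is
\[
\int\frac{\rho_1(y)\rho_2(\eta(y))}{\partial_2g(y,\eta(y))}\,dy .
\]
Choose $t$ with $\PP\{X_1+X_2\leq t\}=\PP\{Z\leq c\}$. It suffices to prove
\begin{equation}\label{per}
\int\rho_1(y)\Bigl[\rho_2(\eta(y))\max(1,|\eta'(y)|)-\rho_2(t-y)\Bigr]dy\geq0 .
\end{equation}
Indeed, the density of $Z$ then dominates that of $X_1+X_2$ at corresponding quantiles, so the increasing map $t\mapsto c$ has derivative at most $1$.

Let $I$ run over the components of the open set $\{y:\eta(y)\neq t-y\}$. Outside this set the integrand in \eqref{per} is nonnegative. Let $\Delta_I$ be its integral over $I$, and let $\sigma_I$ be the sign of $\eta(y)-(t-y)$ on $I$. Let $R_I$ be the event that $X_1\in I$ and $(X_1,X_2)$ lies strictly between the two graphs, and put $q_I=\PP(R_I)>0$.

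Both $\eta$ and $y\mapsto t-y$ map $I$ onto $t-I$, so $X_2\in t-I$ on $R_I$. The functions $\ell_i=\rho_i'/\rho_i$ are nonincreasing, and $\ell_i(X_i)$ is integrable. Bounding the maximum below first by $1$ and then by $|\eta'|$, we obtain
\begin{align*}
\Delta_I&\geq\int_I\rho_1(y)\bigl[\rho_2(\eta(y))-\rho_2(t-y)\bigr]dy=\sigma_Iq_I\,\E[\ell_2(X_2)\mid R_I],\\
\Delta_I&\geq\int_{t-I}\rho_2(z)\bigl[\rho_1(\eta^{-1}(z))-\rho_1(t-z)\bigr]dz=\sigma_Iq_I\,\E[\ell_1(X_1)\mid R_I].
\end{align*}
Take components $I,K$ with $\sigma_I=1$ and $\sigma_K=-1$. If $I$ lies to the left of $K$, use the second bound for both. Otherwise $t-I$ lies to the left of $t-K$, and we use the first bound for both. In either case
\[
q_K\Delta_I+q_I\Delta_K\geq0 .
\]
By the choice of $t$, the numbers $q_I$ have the same sum $q$ over the components of either sign. Summing over all pairs $(I,K)$ gives $q\sum_I\Delta_I\geq0$, the last sum being over all components. If $q=0$ there are no components. This proves \eqref{per}.
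\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
We first show that the suprema over $\F$ and $\F^*$ agree when $\varphi$ is bounded and Lipschitz. This is trivial for $n=0$, so let $n\geq1$.

If $U$ satisfies (b), then $g\prec\xi$ for every $g\in\F(U)$. To see this, let $\theta(t)$ be the least quantile of $g$ of order $\nu\{\xi\leq t\}$, for $t$ in the interior of the support of the law of $\xi$. Applying (b) to $A=\{g\leq\theta(t)\}$ gives $\theta(t+h)\leq\theta(t)+h$. Apply this to one factor at a time, with the other coordinates fixed, and use \eqref{order}. It follows that each $f\in\F(V)$ has the law of $\tilde f(w,\xi_1,\dots,\xi_n)$ for some $\tilde f\in\F(W\times\R^n)$. So we may assume that all the $U_i$ are lines.

Fix $j$ and signs $\eps_1,\dots,\eps_{j-1}$. The functions in $\F$ that are nondecreasing in $\eps_iu_i$ for all $i<j$ form a class $\K$ as in Lemma~\ref{mono}. Here $s=u_j$, the space $Y$ is the product of the other factors, and
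\[
c\bigl((w,u),(w',u')\bigr)=d(w,w')+\sum_{i<j}\bigl(\eps_i(u_i-u_i')\bigr)_++\sum_{i>j}|u_i-u_i'| .
\]
Using the lemma for $j=1,\dots,n$ in turn, we restrict the supremum to functions that, for some $\eps$, are nondecreasing in every $\eps_iu_i$. For such $f$, Lemma~\ref{sum} gives $f(w,\cdot)\prec S_\eps$ for each $w$. Put $F(w,s)=\theta_{f(w,\cdot)}(s)$. By \eqref{order}, the function $F(w,S_\eps)$ belongs to $\F^*$, and it has the same law as $f$. So the suprema agree.

Now let $\varphi$ be bounded and upper semicontinuous, and let $M$ be the supremum over $\F$. Take bounded Lipschitz functions $\varphi_k\downarrow\varphi$. There are $f_k=F_k(w,S_\eps)\in\F^*$ with $m(f_k)=0$ and $\E\varphi_k(f_k)\geq M-1/k$. Along a subsequence, $\eps$ is fixed. Since $|\chi(f_k(o))|\leq\sup\chi'\cdot\E\,d(o,\cdot)$, the values $f_k(o)$ are bounded. By separability, a further subsequence of the $F_k$ converges pointwise. By dominated convergence, the limit $f\in\F^*$ has $m(f)=0$ and $\E\varphi_j(f)\geq M$ for every $j$. Letting $j\to\infty$ finishes the proof.
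\end{proof}

We say that $(W,d,\nu)$ has \emph{nested solutions} if to each positive value $v$ of $\nu$ there corresponds a closed set $\Aopt(v)$ of measure $v$, with the following properties. It attains \eqref{iso} for all $h$, it increases with $v$, and each of its enlargements is again a set of this family. We put $\Aopt(0)=\emptyset$. This is the form in which isoperimetric orders on graphs are defined in \cite{BS}. It asks more than the definition after \eqref{iso}, and it holds for the sphere, the Gaussian space, the discrete cube and the grid.

We can now prove the main result.

\begin{theorem}\label{main}
Let $x>0$ and let $U_1,\dots,U_n$ be log-concave factors.

\emph{(i)} Let $V=U_1\times\dots\times U_n$ with $n\geq1$, and let $t_\eps$ be the unique solution of $\E(t_\eps-S_\eps)_+=x$. Then
\begin{align}
D(x)&=\max_\eps\ \mu\{S_\eps\geq t_\eps\},\label{one}\\
\overline D(x)&=\max_\eps\ \bigl(\mu\{S_\eps\geq t_\eps\}+\mu\{S_\eps\leq t_\eps-2x\}\bigr).\label{two}
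\end{align}
Each supremum is attained at one of the functions $\min(S_\eps,t_\eps)$.

\emph{(ii)} Let $V$ be as in \eqref{prod}, with $W$ arbitrary, and suppose that $D(x)>0$. There are $\eps$ and $g:W\to[-\infty,\infty]$ such that $A=\{(w,u):S_\eps(u)\geq g(w)\}$ is closed and
\[
D(x)=\mu(A)=\mu\{f^*-\E f^*\geq x\},\qquad f^*=-d(A,\cdot).
\]
If $W$ has nested solutions, then $g$ can be chosen so that each set $\{g\leq s\}$, $s\in\R$, is the union of a set $\Aopt(v)$ and a null set.
\end{theorem}

The case $n=0$ of (ii) gives the main theorem of \cite{Dz} for spaces with nested solutions. For general $W$ we do not determine $g$. The one-dimensional steps below have counterparts in Lemmas 9 and 11 of \cite{AJS}, the latter for symmetric unimodal laws.

\begin{proof}
(i) The function $t\mapsto\E(t-S_\eps)_+$ is continuous, has limits $0$ and $\infty$, and is strictly increasing where it is positive. So $t_\eps$ is well defined. For $f=\min(S_\eps,t_\eps)$ we have $f-\E f=x-(t_\eps-S_\eps)_+$. This gives the lower bounds in \eqref{one} and \eqref{two}.

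Indicators of closed sets are upper semicontinuous. By Theorem~\ref{general}, it is therefore enough to prove the upper bounds for $f=F(S_\eps)$, where $F$ is nondecreasing and $1$-Lipschitz and $\E f=0$. The set $\{|F|<x\}$ is an interval $(a,b)$, possibly unbounded, of length at least $2x$. If $b<\infty$, then $F(s)\geq x-(b-s)_+$, and taking expectations gives $\E(b-S_\eps)_+\geq x$. Hence $b\geq t_\eps$ in all cases, which proves \eqref{one}.

The same argument for $-F(-s)$ and $S_{-\eps}=-S_\eps$ gives $a\leq-t_{-\eps}$. Also $t_{\pm\eps}\leq x\pm\E S_\eps$, so $t_\eps\leq2x-t_{-\eps}$. The number $r=\max(t_\eps,a+2x)$ therefore satisfies
\[
t_\eps\leq r\leq2x-t_{-\eps},\qquad (r-2x,r)\subset(a,b).
\]
The function $\omega(t)=\mu\{t-2x<S_\eps<t\}$ is log-concave, being a convolution of log-concave functions. Thus
\[
\mu\{|f|<x\}\geq\omega(r)\geq\min\{\omega(t_\eps),\,\omega(2x-t_{-\eps})\}.
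\]
The numbers $1-\omega(t_\eps)$ and $1-\omega(2x-t_{-\eps})$ are the terms of \eqref{two} for $\eps$ and $-\eps$. This proves \eqref{two}.

(ii) By Theorem~\ref{general}, $D(x)$ is attained at some $f=F(w,S_\eps)\in\F^*$ with $\E f=0$. The closed set $A=\{f\geq x\}$ has the stated form, with $g(w)=\inf\{s:F(w,s)\geq x\}$. As in \cite{Dz}, the inequality $d(A,\cdot)\geq x-f$ gives $\E\,d(A,\cdot)\geq x$. So $A\subset\{f^*-\E f^*\geq x\}$, and both sets have measure $D(x)$.

Suppose that $W$ has nested solutions. For $\zeta\in\F(W)$ put
\[
C_r=\Aopt(\nu\{\zeta\geq r\}),\qquad \zeta^\circ(w)=\sup\{r:w\in C_r\}.
\]
The set $C_r^h$ belongs to the nested family and has measure at most $\nu\{\zeta\geq r-h\}$. Hence $C_r^h\subset C_{r-h}$. It follows that $\zeta^\circ$ is finite and $1$-Lipschitz. The set $\{\zeta^\circ\geq r\}=\bigcap_{r'<r}C_{r'}$ contains $C_r$ and has the same measure, so $\zeta^\circ$ has the law of $\zeta$. The map $\zeta\mapsto\zeta^\circ$ preserves order and commutes with adding constants. Replacing $F(\cdot,s)$ by $F(\cdot,s)^\circ$ for every $s$ therefore gives another maximizer in $\F^*$. For this maximizer, $\{g\leq s\}=\{F(\cdot,s)\geq x\}$ has the required form.
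\end{proof}

\section{Log-concave products and corollaries}

We now recall what is known about \eqref{iso} for the basic factors, and state what Theorems~\ref{general} and~\ref{main} give for their products.

By the theorem of L\'evy and Schmidt, caps solve \eqref{iso} on the sphere $S^k$, $k\geq1$, with its geodesic distance and uniform measure. Thus (b) holds with $\xi$ equal to the latitude, whose density is proportional to $\cos^{k-1}t$ on $[-\pi/2,\pi/2]$. By the theorem of Borell and of Sudakov and Tsirel'son, (b) holds for the standard Gaussian measure on Euclidean space, with $\xi$ a coordinate. Both theorems can be found in \cite{Led}. Among products with the sum of the distances, Nakajima \cite{Nak} treated the continuous cube and torus. If every $\xi_i$ is symmetric, then all the $S_\eps$ have the same law, and we obtain the following.

\begin{corollary}
Let $V$ be a product of $n\geq1$ spheres, Gaussian spaces and lines with even log-concave densities. Let $S=\xi_1+\dots+\xi_n$ and $\E(t-S)_+=x>0$. Then
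\[
D(x)=\mu\{S\geq t\},\qquad \overline D(x)=\mu\{S\geq t\}+\mu\{S\leq t-2x\}.
\]
\end{corollary}

Without symmetry the signs matter. The basic example is the one-sided exponential measure, whose isoperimetric problem in the $\ell_1$ plane was solved by Strzelecka \cite{Str}. Let $\Gamma_k$ and $\Gamma'_l$ denote independent sums of $k$ and $l$ independent standard exponential variables.

\begin{corollary}\label{expo}
Let $V=\R^n$, $n\geq1$, with the $\ell_1$ distance and the product of standard exponential laws. Then \eqref{one} and \eqref{two} hold with $S_\eps$ ranging over $\Gamma_k-\Gamma'_{n-k}$, $0\leq k\leq n$. For all sufficiently small $v>0$,
\begin{equation}\label{gap}
\sup_{\mu(A)\geq v}\E\,d(A,\cdot)<\int_0^\infty\sup_{\mu(A)\geq v}\bigl(1-\mu(A^h)\bigr)\,dh .
\end{equation}
In particular, $V$ is not isoperimetric.
\end{corollary}

\begin{proof}
In view of \eqref{layer}, only \eqref{gap} needs proof. Let $B_\eps=\{S_\eps\geq\tau_\eps\}$ have measure $v$. If $\mu(A)\geq v$ and $x=\E\,d(A,\cdot)>0$, then $D(x)\geq v$. By \eqref{one}, $t_\eps\leq\tau_\eps$ for some $\eps$, and so $x\leq\E(\tau_\eps-S_\eps)_+=\E\,d(B_\eps,\cdot)$. Thus the left side of \eqref{gap} equals $\max_\eps\int_0^\infty(1-\mu(B_\eps^h))\,dh$. The integrands are continuous, so it suffices to show that no $\eps$ maximizes the integrand for all $h$.

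For $\eps=(-1,\dots,-1)$ the integrand has order $h^{n-1}e^{-h}$ as $h\to\infty$. For any other $\eps$ it is at most $\PP\{\Gamma_{n-1}>h-\tau_\eps\}=o(h^{n-1}e^{-h})$. So only $(-1,\dots,-1)$ is best for large $h$. For this sign vector, $v=\PP\{\Gamma_n\leq r\}$ with $r=-\tau_\eps$. The derivative of $\mu(B_\eps^h)$ at $h=0$ is asymptotic to $nv/r$ as $v\to0$, so it exceeds $v$ for small $v$. For $(1,\dots,1)$ this derivative is at most $v$, because the density of $\Gamma_n$ never exceeds its upper tail. So $(-1,\dots,-1)$ is not best for small $h$.
\end{proof}

For example, when $n=1$ we get $D(x)=\max(1-x,e^{-t})$, where $t>0$ solves $t-1+e^{-t}=x$.

\bigskip

Discrete spaces enter through the factor $W$. The initial segments of the simplicial order are nested solutions for the discrete cube, by Harper \cite{Har}, and for the grid $\{0,\dots,k\}^l$, by Bollob\'as and Leader \cite{BL}. Theorem~\ref{main}(ii) then leaves only finitely many parameters.

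\begin{corollary}
In \eqref{prod} let $W$ be a discrete cube or such a grid, with the uniform measure and the graph distance. List its points $w_1,\dots,w_N$ in the simplicial order. If $x>0$ and $D(x)>0$, then $D(x)$ is attained at $-d(A,\cdot)$ for a set
\[
A=\bigcup_{j=1}^N\{w_j\}\times\{S_\eps\geq g_j\},\qquad-\infty\leq g_1\leq\dots\leq g_N\leq\infty .
\]
\end{corollary}

The largest variance of a Lipschitz function on a product was found by Bobkov and Houdr\'e \cite{BH}. For log-concave factors we obtain the largest value of every convex moment.

\begin{corollary}
Let $V$ be a product of $n\geq1$ log-concave factors and let $\Phi:\R\to[0,\infty)$ be convex. Then
\[
\sup_{f\in\F}\E\Phi(f-\E f)=\max_\eps\E\Phi(S_\eps-\E S_\eps).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{general} to $\min(\Phi,k)$ and let $k\to\infty$. It remains to bound $\E\Phi(\theta(T))$, where $T=S_\eps-\E S_\eps$, the function $\theta$ is nondecreasing and $1$-Lipschitz, and $\E\theta(T)=0$. The function $t-\theta(t)$ is nondecreasing and vanishes at some $t_0$. If $\Phi'$ denotes the right derivative, then
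\[
\Phi(t)-\Phi(\theta(t))\geq\Phi'(\theta(t))\,(t-\theta(t))\geq\Phi'(\theta(t_0))\,(t-\theta(t)).
\]
Taking expectations gives $\E\Phi(\theta(T))\leq\E\Phi(T)$.
\end{proof}

We end with two remarks. First, the freedom in $\chi$ makes problem \eqref{iso} itself a limiting case of Theorem~\ref{general}. Let $V$ be a product of $n\geq1$ log-concave factors, and suppose that $h>0$, $\mu(A)>0$ and $\mu(A^h)<1$. Define $b_\eps$ by $\mu\{S_\eps\leq b_\eps\}=\mu(A^h)$. For $0<\delta<h$ take a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\delta,\infty)$. Let $\chi(t)=\sigma(t)+\delta t-c$, with $c$ chosen so that $m(d(A,\cdot))=0$, and let $\varphi$ be the indicator of $[h,\infty)$. A maximizer $F(S_\eps)$ with centre $0$ satisfies $F(s)\geq h-(b_\eps-s)_+$. The condition $\E\chi(F(S_\eps))=0$ then gives
\[
\mu\{S_\eps\geq b_\eps-h+\delta\}\leq1-\mu(A)+O(\delta).
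\]
Letting $\delta\to0$, we find $\eps$ such that $B=\{S_\eps\leq b_\eps-h\}$ has $\mu(B)\geq\mu(A)$ and $\mu(B^h)\leq\mu(A^h)$. By \eqref{gap}, integrating this statement over $h$ would not give Theorem~\ref{main}.

Second, log-concavity cannot be omitted, even for $n=1$. Give each of the points $\pm1$ mass $p\in(0,1/3)$, and give $0$ mass $1-2p$. The function $-|u|$ shows that $D(2p)\geq1-2p$, while the right side of \eqref{one} equals $p$.

\end{document}
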